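# A Logarithmic Threshold for the $L_1$ Admissibility of Bayesian Estimators of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A symmetric Dirichlet prior with parameter $a$ leads to the estimator that adds $a$ to each of the $K$ symbol counts. This estimator is Bayes for squared error, but it is often judged by its $L_1$ error. We ask whether it is Bayes for the $L_1$ error under any prior at all, and find a threshold at $a$ of order $\log K$. If $a\ge\log K+C$, it is the unique Bayes estimator for an explicit prior on a lattice, and hence admissible, at every sample size. If $K$ is large and $0<a\le c\log K$, then at every sufficiently large sample size another estimator has strictly smaller expected $L_1$ error at every distribution. Thus the Laplace, Jeffreys and Perks estimators can be improved everywhere on large alphabets, while the estimator of the minimax prior is admissible once $n\ge K^2(\log K+C)^2$.**

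## I. Introduction

Let $P=(p_1,\dots,p_K)$ be a distribution on $K\ge2$ symbols, and let $N_i$ count the occurrences of symbol $i$ in an i.i.d. sample of size $n$. For $a>0$, the posterior mean under the prior $Dir(a,\dots,a)$ is the distribution $\hat P_a$ with

$$\hat p_a(i)=\frac{N_i+a}{D},\qquad D=n+Ka. \tag{1}$$

Schober [1] bounded the worst case of $L_1(\hat P_a,P)=\sum_i|\hat p_a(i)-p_i|$ for the priors in Table I. He motivates these estimators by their optimality for squared error when the prior is correct. That optimality says nothing about the $L_1$ error, for which Bayes estimators are posterior quantiles. So we ask whether any prior, Dirichlet or not, makes $\hat P_a$ optimal in $L_1$. If none does, then $\hat P_a$ can be beaten at all $P$ simultaneously.

| $a$ | Prior | Result for the $L_1$ error |
|---|---|---|
| $1$ | Laplace | inadmissible if $K\ge K_0$, $n\ge n_0(K)$ |
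| $1/2$ | Jeffreys | inadmissible if $K\ge K_0$, $n\ge n_0(K)$ |
| $1/K$ | Perks | inadmissible if $K\ge K_0$, $n\ge n_0(K)$ |
| $\sqrt n/K$ | minimax [2] | admissible if $n\ge K^2(\log K+C_0)^2$ |

TABLE I. Consequences of Theorem 1 for the priors studied in [1].

Work after [1] has largely concerned worst-case risk. See [3], [4] for the $L_1$ error and [5] for the entropy of $\hat P_a$. Such results do not decide admissibility. The classical admissibility theorems for the multinomial model [6], [7] use quadratic losses. Gutmann [8] excludes a Stein effect when independent problems with finite sample spaces are combined, but here the coordinates are tied by $\sum p_i=1$.

Closest to our question is the study of linear posterior medians. Under Gaussian noise they force a Gaussian prior [9]. For a single Poisson count, Barnes, Dytso and Poor [10] obtain affine medians of slope less than $1/e$ from priors supported on the values of the estimator. Our positive result uses the same kind of support.

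In this paper we show that the answer changes when $a$ is of order $\log K$. The informal reason is as follows. The median of a gamma distribution lies about $1/3$ below its mean [11]. A prior on a lattice of unit spacing can round this gap away. The lattice leaves a trace in each count that is exponentially small in $a$, so exponentially many symbols can reveal its spacing. We show that optimality requires such a lattice, and also prevents the data from revealing its spacing.

Section II states the results and derives the main theorem from three propositions, which are proved in Section III.

## II. Main Results

An *estimator* maps samples to distributions, and its *risk* at $P$ is $\mathbb E[L_1(\hat P,P)]$. It is *admissible* if no estimator has a risk that is nowhere larger and somewhere smaller. It is *$L_1$-Bayes* if it minimizes the average risk for some prior, which may depend on $n$. Logarithms are natural.

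**Proposition 1.** *There is an absolute constant $C_0$ such that the following holds for $a\ge\log K+C_0$ and every $n$. Consider the prior that gives $P=\lambda/D$ a weight proportional to $\prod_i\lambda_i^{a-1}$, where*

$$\lambda\in(a+\mathbb Z)^K,\qquad \lambda_i>0,\qquad \textstyle\sum_i\lambda_i=D .$$

*Then $\hat p_a(i)$ is the unique posterior median of $p_i$, for every $i$ and every sample.*

The negative result passes through a Poisson model. For $\lambda\in[0,\infty)^d$ and $N\in\mathbb N_0^d$, write $S=\sum\lambda_i$, $|N|=\sum N_i$ and $\lambda^N=\prod\lambda_i^{N_i}$. Given a measure $\nu$ on $[0,\infty)^d$, put

$$m_N(s)=s^{-|N|-da}\int\lambda^Ne^{-S/s}\,d\nu .$$

We call $\nu$ *$(a,\Gamma)$-balanced* if $0<m_N(s)<\infty$ for all $N$ and all $s\ge1$, and the following hold for every $N$:

- **(M)** For each $i$, $N_i+a$ is a median of $\lambda_i$ under the probability measure proportional to $\lambda^Ne^{-S}\nu$.
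- **(S)** $m_N(s)\le\Gamma\, m_N(s')$ for all $s,s'\in[2,4]$.

**Proposition 2.** *There is an absolute constant $\Gamma$ with the following property. Fix $a>0$ and $K=d+3\ge4$. If $\hat P_a$ is $L_1$-Bayes for infinitely many $n$, then an $(a,\Gamma)$-balanced measure on $[0,\infty)^d$ exists.*

**Proposition 3.** *For every $\Gamma$ there is a constant $C$ such that no $(a,\Gamma)$-balanced measure exists when $a>0$ and $d\ge e^{C(1+a)}$.*

**Theorem 1.** *There are absolute constants $c_0,C_0,K_0>0$ such that:*

1) *If $a\ge\log K+C_0$, then $\hat P_a$ is admissible for every $n$.*
2) *If $K\ge K_0$ and $0<a\le c_0\log K$, then for every $n\ge n_0(K,a)$ there is an estimator $\hat P$ with*
$$\mathbb E[L_1(\hat P,P)]<\mathbb E[L_1(\hat P_a,P)]\quad\text{for all }P .$$

*Proof:* Every sample has positive probability under the prior of Proposition 1. Hence $\hat P_a$ is the unique Bayes estimator, even among $\mathbb R^K$-valued rules. This gives 1).

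For 2), choose $c_0$ and $K_0$ so that Proposition 3 applies to $d=K-3$. By Proposition 2, $\hat P_a$ is not $L_1$-Bayes for any large $n$. The estimators form a compact convex set, and the risk is jointly continuous and convex in the estimator. If every estimator had risk at least that of $\hat P_a$ at some $P$, the minimax theorem would give a prior for which $\hat P_a$ is Bayes. ∎

The theorem determines the order of the threshold, but not its constant. Part 2) is an existence statement. Its proof gives a very large $K_0$, and no bound on $n_0$ or on the size of the improvement.

## III. Proofs

Propositions 1, 2 and 3 are proved in Sections III-A, III-B and III-C. Auxiliary notation is local to each section, and $c,C$ denote positive absolute constants. The following estimate is used in the last two sections.

**Lemma 1.** *Let $Z$ have mean $m$ and be either Poisson, or binomial with success probability at most $1/2$. If $b$ exceeds an absolute constant, then*
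$$\Pr[Z>m-b]\ge\tfrac12+\tfrac12(1+m)^{-1/2}.$$

*Proof:* If $m<b$, the probability is one. Otherwise the variance lies in $[m/2,m]$, and the Berry–Esseen theorem gives the lower bound $\frac12+\frac14\min(1,b/\sqrt m)-C/\sqrt m\ge\frac12+m^{-1/2}$. ∎

### A. Proof of Proposition 1

Here $o(1)$ refers to $C_0\to\infty$ and is uniform in everything else. Let $g_\alpha$ be the gamma density with shape $\alpha$ and unit scale, and let $\alpha_i=N_i+a$. The posterior weight of $\lambda$ is proportional to $\prod g_{\alpha_i}(\lambda_i)$.

Consider the first coordinate, and put $\alpha=\alpha_1$ and $\beta=D-\alpha$. Then

$$\Pr[\lambda_1=\alpha+k\mid N]\propto g_\alpha(\alpha+k)\,h(\beta-k),\qquad k\in\mathbb Z,$$

where $h$ is the discrete convolution of $g_{\alpha_2},\dots,g_{\alpha_K}$, each restricted to $a+\mathbb Z$. Fix a sign, and let $s(k)=1$ if $\pm k>0$ and $s(k)=-1$ otherwise. It suffices to show that

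$$\sum_ks(k)\,g_\alpha(\alpha+k)\,h(\beta-k)<0. \tag{2}$$

*1) Two symbols:* We first replace $h$ by $g_\beta$. Let $F(k)=g_\alpha(\alpha+k)g_\beta(\beta-k)$, so that $F(0)\ge c/\sqrt{\alpha\beta}$. Put $\sigma^2=\alpha\beta/D\ge a/2$, $\gamma=(\beta-\alpha)/D$ and $t=k/\sigma$. Expanding $(\alpha-1)\log(1+k/\alpha)+(\beta-1)\log(1-k/\beta)$ gives, for $|t|\le\sigma^{1/10}$,

$$\frac{F(k)}{F(0)}=e^{-t^2/2}\left(1+\frac\gamma\sigma\Big(\frac{t^3}3-t\Big)+O\Big(\frac{1+t^6}{\sigma^2}\Big)\right).$$

By log-concavity, the remaining $k$ contribute $o(1)$ in total. Therefore

$$\sum_{k>0}\frac{F(k)-F(-k)}{F(0)}=2\gamma\int_0^\infty\Big(\frac{t^3}3-t\Big)e^{-t^2/2}dt+o(1)=-\frac{2\gamma}3+o(1).$$

Since $|\gamma|\le1$ and $s(0)=-1$,

$$\sum_k s(k)F(k)\le\big(-\tfrac13+o(1)\big)F(0). \tag{3}$$

*2) Many symbols:* By Poisson summation,

$$G_\alpha(t):=\sum_{k}g_\alpha(\alpha+k)e^{\mathrm it(\alpha+k)}=\sum_{m\in\mathbb Z}e^{2\pi \mathrm im\alpha}\big(1-\mathrm i(t-2\pi m)\big)^{-\alpha}.$$

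For $1\le|t|\le\pi$ and large $\alpha$, this gives $|G_\alpha(t)|\le e^{-\alpha/4}$. For $|t|\le1$ and $m\ne0$ we have $|1-\mathrm it|/|1-\mathrm i(t-2\pi m)|\le0.27/|m|$. On that range, therefore,

$$G_\alpha(t)=(1-\mathrm it)^{-\alpha}(1+\epsilon_\alpha(t)),\qquad|\epsilon_\alpha|+|\epsilon_\alpha'|\le Ce^{-\alpha}.$$

Put $\eta=Ke^{-a}=o(1)$ and $\kappa=\prod_{i\ge2}G_{\alpha_i}(0)/G_\beta(0)=1+O(\eta)$. The transform of $h-\kappa g_\beta$ on $\beta+\mathbb Z$ is $\prod_{i\ge2}G_{\alpha_i}-\kappa G_\beta$, which vanishes at $0$. Its modulus is thus at most $C\eta|t|(1+t^2)^{-\beta/2}$ for $|t|\le1$, and at most $3e^{-\beta/4}$ for $1\le|t|\le\pi$.

The sequence $s(k)g_\alpha(\alpha+k)$ has total variation at most $C/\sqrt\alpha$, so its transform is bounded by $C/(\sqrt\alpha|t|)$. By Parseval's identity, the sum in (2) differs from $\kappa\sum s(k)F(k)$ by at most

$$C\eta/\sqrt{\alpha\beta}+Ce^{-\beta/4}/\sqrt\alpha=o(1)F(0).$$

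Together with (3), this proves (2). ∎

### B. Proof of Proposition 2

Let $n\to\infty$ along a sequence on which $\hat P_a$ is Bayes, with priors $\pi_n$. Constants $C'$ may depend on any fixed parameters, but not on $n$ or $P$. We turn optimality into a differential inequality for a limit of the priors, in the spirit of Brown's method [12].

*1) Consequences of optimality:* Put $\Delta_i=N_i+a-Dp_i$, so that $\sum\Delta_i=0$. Moving a little estimated mass from $i$ to $j\ne i$ cannot lower the posterior loss. Hence, given any sample of positive probability,

$$\Pr[\Delta_i>0]\le\Pr[\Delta_j\ge0],\qquad \Pr[\Delta_i<0]\le\Pr[\Delta_j\le0]. \tag{4}$$

The second inequality follows from the first by exchanging $i,j$ and taking complements. If $\Delta_j<0$, then some $\Delta_i>0$. So (4) gives $\Pr[\Delta_j\ge0]\ge1/K$, and likewise $\Pr[\Delta_j\le0]\ge1/K$.

Let $M(V)=\int p^Vd\pi_n$, and let $\mathbf e_i$ be the unit vectors. For $|V|\le n$, summing over all completions of the sample shows that the event $p_j\ge(V_j+a)/D$ carries at least a fraction $1/K$ of $M(V)$. Thus

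$$M(V+k\mathbf e_j)\ge K^{-1}\big((V_j+a)/D\big)^kM(V).$$

In particular, all samples have positive probability. For $|V|=n-k$, the bound on $\Pr[\Delta_i\le0]$ gives

$$M(V+k\mathbf e_i)\le K\big((V_i+k+a)/D\big)^kM(V).$$

Consequently, if $N_i=0$ and $N_j\ge n/3>k$, then

$$\mathbb E[(p_i/p_j)^k\mid N]\le K^2\Big(\frac{k+a}{n/3-k}\Big)^k. \tag{5}$$

*2) Heavy and light symbols:* Call the symbols $1,2,3$ *heavy* and the other $d$ symbols *light*. With $q=p_1+p_2+p_3$, put $\theta=(p_1,p_2,p_3)/q$, and put $\lambda_i=Dp_i/q$ for light $i$. Then $q=(1+S/D)^{-1}$. From now on, $N$ denotes the vector of light counts.

Fix a large integer $h$, to be chosen below, and put $b=a+h$. Let $\mu_n$ be the probability measure proportional to $(\theta_1\theta_2\theta_3)^hq^n\pi_n$.

For fixed $N$, consider the following experiment. Draw $(\theta,\lambda)$ from the measure proportional to $\lambda^N\mu_n$. Then draw $n'=n-|N|-3h$ letters from $\theta$, with counts $H$. Given these letters, $P$ has the posterior that belongs to the heavy counts $H_i+h$ and the light counts $N$. So (4) holds conditionally on the letters, where for heavy $i$

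$$\Delta_i=(H_i-n'\theta_i)+b(1-3\theta_i)+(qS-|N|-da)\theta_i. \tag{6}$$

For $N=0$, (5) bounds each moment of $S$ given the letters, uniformly in large $n$ and independently of $h$. In particular, each moment of $S$ under $\mu_n$ is bounded. We pass to a subsequence along which $\mu_n$ converges weakly to a probability measure $\mu$.

*3) The limit has no mass where some $\theta_i=0$:* Take $N=0$ and distinct heavy $i,j$. Put $k_i=(1+n\theta_i)^{-1/2}$. Let $\Pr_j$ denote probability given $(\theta,\lambda)$ and given that the first letter is $j$. This conditioning shifts the mean of (6) by at most one. We claim that, for large $b$,

$$\theta_j\big({\Pr}_j[\Delta_i>0]-\tfrac12\big)\ge\tfrac12\theta_jk_i-C'/\sqrt n, \tag{7}$$

$$\theta_j\big({\Pr}_j[\Delta_j\ge0]-\tfrac12\big)\le C'(1+S)/\sqrt n+CS^2k_i/b. \tag{8}$$

If $\theta_i$ is below a small constant depending on $K,a,b$, then the mean of $\Delta_i$ is at least $b/2$, and Lemma 1 gives (7). Otherwise $k_i\le C'/\sqrt n$, and Berry–Esseen bounds the bracket in (7) below by $-C'/\sqrt{n(1-\theta_i)}$. This suffices because $\theta_j\le1-\theta_i$.

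For (8), Berry–Esseen suffices when $\theta_j\le2/3$. When $\theta_j>2/3$, the mean of $\Delta_j$ is at most $S+1-b$. If $S\le b/3$, Lemma 1 applied to $n'-H_j$ shows that the bracket is nonpositive. If $S>b/3$, the bracket is at most $\min(1,CS/\sqrt{n(1-\theta_j)})$, which is $O(Sk_i)=O(S^2k_i/b)$. This proves the claim.

Now integrate (4) over the event that the first letter is $j$, and sum over the pairs $(i,j)$. With $k=k_1+k_2+k_3$ and $\theta_ik_i\le n^{-1/2}$, we get

$$\int k\,d\mu_n\le\frac{C'}{\sqrt n}+\frac Cb\int S^2k\,d\mu_n .$$

Jensen's inequality and $\mathbb E[(1+H_i)^{-1}\mid\theta]\le\min(1,1/(n'\theta_i))$ give

$$k_i\le\mathbb E[(1+H_i)^{-1/2}\mid\theta]\le2k_i .$$

The bound on $\mathbb E[S^2\mid H]$ therefore yields $\int S^2k\,d\mu_n\le C_*\int k\,d\mu_n$, with $C_*$ independent of $h$. Choose $h$ so that $b\ge2CC_*$. Then $\int k\,d\mu_n\le C'/\sqrt n$, and so $\mu(\theta_i<\epsilon)\le C'\sqrt\epsilon$. Hence, under $\mu$, the vector $\theta$ lies in the open triangle $\Theta$.

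*4) Passing to the limit:* Put

$$w=(\theta_1\theta_2\theta_3)^b,\qquad\bar\nu=w^{-1}e^S\mu,\qquad B=S-|N|-da,$$

$$\sigma_i=\sqrt{\theta_i(1-\theta_i)},\qquad v_i=\theta_i/\sigma_i .$$

Let $\psi\ge0$ be smooth with compact support in $\Theta$. Put $\chi=\psi/w$ and $\hat\theta=H/n'$. For heavy $i$, Taylor's formula gives, conditionally on $(\theta,\lambda)$,

$$\mathbb E\big[\chi(\hat\theta)(1_{\Delta_i>0}-\tfrac12)\big]=\chi(\theta)\big(\Pr[\Delta_i>0]-\tfrac12\big)+\nabla\chi\cdot\mathbb E\big[(\hat\theta-\theta)1_{\Delta_i>0}\big]+O(1/n).$$

Multiply by $\sqrt{2\pi n}$. By (6) and Berry–Esseen, the first term becomes

$$\chi\,\sigma_i^{-1}\big(b(1-3\theta_i)+B\theta_i+O(1)\big)+o(1),$$

where the $O(1)$ is absolute. By the central limit theorem, the second term becomes $v_i\nabla\chi\cdot(\mathbf e_i-\theta)+o(1)$. Since $\nabla\log w\cdot(\mathbf e_i-\theta)=b(1/\theta_i-3)$, their sum is

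$$w^{-1}\Big(v_i\big(B\psi+\nabla\psi\cdot(\mathbf e_i-\theta)\big)+O(\psi/\sigma_i)\Big)+o(1). \tag{9}$$

The $o(1)$ is uniform for bounded $S$, and the whole expression is bounded in modulus by $C'(1+S)$. The same statements hold with $\Delta_i\ge0$ in place of $\Delta_i>0$.

Multiply (4) by $\chi(\hat\theta)$ and take expectations. For heavy $i,j$, (9) and the moment bounds give

$$\int\big((v_i-v_j)B\psi+X_{ij}\psi\big)\lambda^Ne^{-S}d\bar\nu\le C\int\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)\psi\,\lambda^Ne^{-S}d\bar\nu, \tag{10}$$

where $X_{ij}$ is the vector field $v_i(\mathbf e_i-\theta)-v_j(\mathbf e_j-\theta)$ on $\Theta$.

Next take $i$ light and $j$ heavy. On the support of $\chi$, the probabilities for $j$ tend to $1/2$, while $\Delta_i=N_i+a-q\lambda_i$ and $q\to1$. By the portmanteau theorem, $\nu_\psi=\int\psi(\theta)\bar\nu(d\theta,\cdot)$ satisfies (M) whenever it is nonzero.

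Let $c_N=\int\lambda^Ne^{-S}d\nu_\psi/\prod N_i!$. By (M), these numbers are positive if $\nu_\psi\neq0$, and

$$c_{N+k\mathbf e_i}\le2\Big(\frac{N_i+k+a}{N_i+1}\Big)^kc_N\le3c_N$$

once $N_i$ is large in terms of $k$ and $a$. Thus $c_N=O(3^{|N|/k})$ for every $k$. It follows that $\int e^{-(1-z)S}d\nu_\psi=\sum z^{|N|}c_N$ is finite for $0<z<1$. So all the $m_N(s)$ of $\nu_\psi$ are finite.

*5) Change of scale:* It remains to prove (S) with a constant independent of $K$, $a$ and $N$. Fix $N$ and put $W=s^{-|N|-da}\lambda^Ne^{-S/s}$. On $\Omega=\Theta\times(1,\infty)$, define the locally finite measure

$$\mathfrak m(d\theta,ds)=\Big(\int_\lambda W\,\bar\nu(d\theta,d\lambda)\Big)\frac{ds}s .$$

Expanding $e^{(1-1/s)S}$ writes $W$ as a positive combination of the functions $\lambda^{N'}e^{-S}$. The same combination of the functions $(S-|N'|-da)\lambda^{N'}e^{-S}$ equals $(S/s-|N|-da)W=s\,\partial_sW$.

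Sum (10) with these coefficients and integrate by parts in $s$. For every smooth $\varphi\ge0$ with compact support in $\Omega$, we obtain

$$\Big|\int Y_{ij}\varphi\,d\mathfrak m\Big|\le C\int\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)\varphi\,d\mathfrak m,\qquad Y_{ij}=X_{ij}-(v_i-v_j)s\,\partial_s. \tag{11}$$

The absolute value is justified by $Y_{ji}=-Y_{ij}$.

Put $z_i=1/v_i$. At each point, the $Y_{ij}$ span the plane

$$d\log s=\frac{\sum z_i\,d\theta_i}{\sum\sigma_i}.$$

The one-form on the right is not closed. Indeed, $d\sigma_i=\frac12(z_i-z_i^{-1})d\theta_i$, and the vectors $(1,1,1)$, $(z_i)$ and $(z_i^{-1})$ are linearly independent when the $\theta_i$ are distinct.

The coefficient of the exterior derivative of this form is thus a nonzero analytic function on $\Theta$. At every point, some partial derivative of it, of order zero or higher, is nonzero. Iterated brackets of the lifts of the coordinate fields to the plane are, up to sign, these derivatives times $s\,\partial_s$. Hence the $Y_{ij}$ and their brackets span the tangent space everywhere.

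We now use the Chow–Rashevskii theorem [13]. Under this spanning condition, any two points of a connected domain are joined by a chain of integral curves, and nearby points are joined by short chains. By compactness, any two points $\omega,\omega'$ of a compact set $Z\subset\Omega$ are joined by a chain of bounded total duration inside a fixed larger compact set.

By Gronwall's inequality, the corresponding composition of flows is Lipschitz near $\omega$. By (11), it changes $\mathfrak m$-mass by a bounded factor. So for all small $r$,

$$\mathfrak m\big(\mathrm{Ball}(\omega,r)\big)\le C_Z\,\mathfrak m\big(\mathrm{Ball}(\omega',C_Zr)\big), \tag{12}$$

where $C_Z$ depends only on $Z$.

Let $r\to0$ and apply the Lebesgue differentiation theorem. It shows that $\mathfrak m$ has a density on $Z$ whose values, almost everywhere, lie within a factor of each other that depends only on $Z$. For $N=0$ this density is positive, since $\mathfrak m\ne0$ by step 3) and (12) applies to every compact set.

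Finally, fix one nonzero $\psi$ once and for all, and take $Z=\operatorname{supp}\psi\times[2,4]$. Integrating the density against $\psi$ gives (S) for $\nu_\psi$ with an absolute $\Gamma$. This holds first for almost all $s,s'$, and then for all of them by continuity. ∎

### C. Proof of Proposition 3

Suppose that $\nu$ is $(a,\Gamma)$-balanced. We build an experiment in which the fractional parts of the $\lambda_i-a$ must average both at most $1/6+o(1)$ and more than $1/5$. Averaging over many coordinates is the device of compound decision theory [14].

Let $A=C_1(1+a)$ with $C_1\ge100$, and assume $d\ge e^{(L+3)A}$, where $L$ is the absolute constant of Lemma 2 below. Here $o(1)$ refers to $C_1\to\infty$ with $\Gamma$ fixed, and is uniform in everything else. Choose $R\in[A^{1/4},A^{1/4}+1)$ such that $\ell=a-R$ is an integer, and put $\rho=1-R/A$.

*1) The experiment:* Draw $s\in[2,4]$ with density $1/(s\log2)$, and write $x=\lambda/s$. Given $s$, draw $(\lambda,J)$ from the law $\mathbb P_s$ proportional to

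$$\prod_i\frac{(\rho x_i)^{J_i}e^{-x_i}}{(J_i+\ell)!}\;\nu(d\lambda),\qquad J_i\ge\max(0,-\ell).$$

This measure and all its moments are finite, because $\int e^{-tS}d\nu<\infty$ for all $t>0$.

Given $(s,\lambda)$, the variables $X_i=J_i+\ell$ are independent. Each is $\mathrm{Poi}(\rho x_i)$ conditioned to be at least $\ell$, with the limiting law at $x_i=0$. Add independent variables $X_i'\sim\mathrm{Poi}((s-1)x_i)$, and put

$$N=J+X',\qquad\alpha_i=N_i+a=R+X_i+X_i' .$$

Given $(s,J,X')$, the law of $\lambda$ is proportional to $\lambda^Ne^{-S}\nu$.

Call this joint law $\mathbb P$. Obtain $\mathbb Q$ from it by multiplying with $\mathbb P_2(J)/\mathbb P_s(J)$. By (S), this factor lies in $[\Gamma^{-2},\Gamma^2]$. Under $\mathbb Q$, the variables $s$ and $J$ are independent, and all conditional laws given $(s,J)$ are unchanged.

For a function $\xi_i$ of $(s,x_i,X_i,X_i')$, write

$$\langle\xi\rangle=\mathbb E_{\mathbb Q}\Big[\frac1d\sum_i\xi_i\Big],\qquad\bar\xi_i=\mathbb E_{\mathbb P}[\xi_i\mid s,\lambda].$$

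We omit the index $i$ from now on. If the conditional variance of $\xi$ is at most $e^{LA}(1+x)$, then conditional independence and the Cauchy–Schwarz inequality give

$$|\langle\xi\rangle-\langle\bar\xi\rangle|\le\Gamma^3\big(e^{-3A}(1+\langle x\rangle)\big)^{1/2}. \tag{13}$$

Let $\tau=1$ if $\alpha>\lambda$, and $\tau=-1$ otherwise. By (M),

$$\langle g(\alpha)\tau\rangle\le0\quad\text{for every integrable } g\ge0. \tag{14}$$

Put $y=x/A$ and $r=R(1-y)$. Given $(s,J)$, the mean of $\sum_i(x_i-J_i-a)$ is $s\,\partial_s\log m_J(s)$. Averaging over $s$ and using (S) gives $\langle x-X-R\rangle=O(1/d)$.

Moreover, $\bar X=\rho x+\epsilon(x)$, where $\epsilon(x)=\ell\Pr[X=\ell\mid x]\in[0,a]$ is nonincreasing. The conditional variance of $X$ is $x\,\partial_x\bar X\le x$. Applying (13) to $X$ therefore shows that $\langle x\rangle\le A^2$. Hence the right side of (13) is at most $e^{-A}$, and

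$$\langle r+\epsilon(x)\rangle=o(1). \tag{15}$$

*2) Small values of $x$ are rare:* Let $\kappa=R/(8A)$ and $\xi=e^{-\kappa\alpha}\tau$. Without the conditioning on $X\ge\ell$, the sum $X+X'$ would be Poisson with mean $\mu=\lambda-Ry$. The conditioning makes it stochastically larger. Weighting by $e^{-\kappa\alpha}$ multiplies both Poisson parameters by $e^{-\kappa}$.

If $y\le1/2$, then $\mu\le2A$ and $e^{-\kappa}\mu\ge\lambda-3R/4$. By Lemma 1 with $b=R/4$, the weighted mean of $\tau$ is at least $(1+2A)^{-1/2}$. Jensen's inequality then gives

$$\bar\xi\ge(1+2A)^{-1/2}e^{-\kappa\bar\alpha}.$$

Here $\bar\alpha\le R+a+4x\le0.6A$ if $y<1/8$.

If $y>1/2$, then $\mu\ge0.9A$, and so $\bar\xi\ge-e^{-0.8\kappa A}$. Now (13) and (14) imply

$$\langle1_{y<1/8}\rangle\le C\sqrt A\,e^{-R/40}=o(1/A). \tag{16}$$

For $y\ge1/8$ we have $\Pr[\mathrm{Poi}(\rho x)\le a]\le e^{-cx}$. Thus $\langle\epsilon(x)\rangle=o(1)$, and (15) becomes

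$$\langle r\rangle=o(1),\qquad\langle y\rangle=1+o(1). \tag{17}$$

*3) The medians force small fractional parts:* Let $u\in[0,1)$ be the fractional part of $\lambda-a$, and take

$$\xi=\sqrt\alpha\,\tau=|\sqrt\alpha-\sqrt\lambda|+\sqrt\lambda\,\tau .$$

Suppose that $y\ge1/8$. Dropping the conditioning on $X\ge\ell$ changes $\bar\xi$ by $o(1)$, so we may take $\alpha-R\sim\mathrm{Poi}(\mu)$.

For the first term, $2(\sqrt\alpha-\sqrt{\mu+R})$ tends in law to a standard normal variable. Any variable $Y$ with distribution function $F$ satisfies $\mathbb E|Y-t|\ge\int\min(F,1-F)$ for all $t$. So Fatou's lemma gives

$$\mathbb E|\sqrt\alpha-\sqrt\lambda|\ge\tfrac12\sqrt{2/\pi}-o(1).$$

For the second term, put $k=\lfloor\lambda-R\rfloor$ and $\phi(t)=e^{-t}t^k/k!$. Then $\mu-k=r+u\le R+1$. We use Ramanujan's estimate (see [15]),

$$\Pr[\mathrm{Poi}(k)\le k]=\tfrac12+\big(\tfrac23+o(1)\big)\phi(k).$$

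The derivative of $\Pr[\mathrm{Poi}(t)\le k]$ in $t$ is $-\phi(t)$. Also $\phi(t)\le\phi(k)$ for all $t$, and $\phi(t)\ge\phi(k)(1-(t-k)^2/(2k))$ for $t\ge k$. Since $R^3/A=o(1)$, it follows that

$$\mathbb E\tau=1-2\Pr[\mathrm{Poi}(\mu)\le k]\ge2\phi(k)\big(r+u-\tfrac23-o(1)\big).$$

By Stirling's formula, $\sqrt{2\pi\lambda}\,\phi(k)=1+O(R/\lambda)$. Also $|r|R/\lambda=O(R^2/A)=o(1)$. Adding the two terms gives, uniformly for $y\ge1/8$,

$$\sqrt{\pi/2}\;\bar\xi\ge r+u-\tfrac16-o(1).$$

For $y<1/8$ both sides are $O(\sqrt A)$, so these values are negligible by (16). From (13), (14) and (17) we conclude that

$$\langle u\rangle\le\tfrac16+o(1). \tag{18}$$

*4) The counts would detect this:* The next lemma uses unbiased estimation of an approximating polynomial, as in [16], [17].

**Lemma 2.** *There is an absolute constant $L\ge12$ such that the following holds for large $C_1$. Let $f:[0,\infty)\to[0,\frac12]$ be $5$-Lipschitz and vanish outside $[A/10,11A]$. Then some function $U$ satisfies, for all $x\ge0$,*
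$$\big|\mathbb E_{\mathbb P}[U(X)\mid x]-f(x)\big|\le0.01,\qquad\mathbb E_{\mathbb P}[U(X)^2\mid x]\le e^{LA}.$$

*Proof:* The even periodic function $t\mapsto f(LA\sin^2(t/2))$ has Lipschitz constant at most $5A\sqrt{11L}$. Jackson's theorem [18] gives a polynomial $p$ of degree $m\le CA\sqrt L$ with $|p-f|\le0.005$ on $[0,LA]$. Choose $L$ so that $m\le LA/1000$. Bernstein's growth bound for polynomials [18] gives $|p(LAz)|\le6^m$ on the unit disc. Hence $p(LAz)=\sum c_kz^k$ with $|c_k|\le6^m$.

Write an unconditioned $\mathrm{Poi}(\rho x)$ variable as $Z_1+Z_2$, with independent $Z_i\sim\mathrm{Poi}(\rho x/2)$, and put

$$V=\sum_{k\le m}c_k\Big(\frac2{\rho LA}\Big)^kZ_2(Z_2-1)\cdots(Z_2-k+1).$$

Then $\mathbb EV=p(x)$ and $|V|\le6^m(1+4Z_2/(LA))^m\le6^me^{Z_2/250}$. Therefore $p(x)^2\le\mathbb EV^2\le36^me^{x/100}$.

Define $U(j)=\mathbb E[V1_{a\le Z_1\le11A}\mid Z_1+Z_2=j]$. This does not depend on $x$, and it vanishes for $j\le\ell$. Put

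$$q(x)=\frac{\Pr[a\le Z_1\le11A]}{\Pr[Z_1+Z_2\ge\ell]}\le1 .$$

The conditional mean of $U(X)$ is $p(x)q(x)$, and its conditional second moment is at most $q(x)\mathbb EV^2$. Chernoff bounds give $q=1-o(1)$ on $[A/10,11A]$. For large $L$ they also give $q(x)\le e^{-x/10}$ when $x\ge LA$. Both claims follow. ∎

Let $\chi$ be the piecewise linear function that equals $1$ on $[A/8,10A]$ and $0$ outside $[A/10,11A]$. By (16), (17) and Markov's inequality, $\langle\chi(x)\rangle\ge0.9-o(1)$.

Apply Lemma 2 to

$$f_s(x)=\chi(x)\operatorname{dist}(sx-a,\mathbb Z)\le u,$$

and call the result $U_s$. It is measurable in $s$, because Jackson's construction is linear. Let $f_*$ and $U_*$ be the averages of $f_s$ and $U_s$ over $s$. This pair also satisfies the two bounds of the lemma. Since the distance to $\mathbb Z$ has mean $1/4$, we have $f_*(x)=(\frac14+o(1))\chi(x)$.

Under $\mathbb Q$, the variables $s$ and $X$ are independent, so $\langle U_s(X)\rangle=\langle U_*(X)\rangle$. Two applications of (13) now give

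$$\langle u\rangle\ge\langle f_s(x)\rangle\ge\langle f_*(x)\rangle-0.02-o(1)\ge0.205-o(1).$$

This contradicts (18) once $C_1$ is large in terms of $\Gamma$. The proposition follows with $C=(L+3)C_1$. ∎

## References

[1] S. Schober, "Some worst-case bounds for Bayesian estimators of discrete distributions," in *Proc. IEEE Int. Symp. Information Theory*, 2013.

[2] S. Trybula, "Some problems of simultaneous minimax estimation," *Ann. Math. Statist.*, vol. 29, pp. 245–253, 1958.

[3] Y. Han, J. Jiao, and T. Weissman, "Minimax estimation of discrete distributions under $\ell_1$ loss," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh, "On learning distributions from their samples," in *Proc. Conf. Learning Theory*, 2015.

[5] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Maximum likelihood estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

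[6] K. Alam, "Estimation of multinomial probabilities," *Ann. Statist.*, vol. 7, pp. 282–283, 1979.

[7] I. Olkin and M. Sobel, "Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions," *Ann. Statist.*, vol. 7, pp. 284–290, 1979.

[8] S. Gutmann, "Stein's paradox is impossible in problems with finite sample space," *Ann. Statist.*, vol. 10, 1982.

[9] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," *IEEE Trans. Inf. Theory*, vol. 70, pp. 8026–8039, 2024.

[10] L. P. Barnes, A. Dytso, and H. V. Poor, "Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss," arXiv:2505.21102, 2025.

[11] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statist. Probab. Lett.*, vol. 4, pp. 281–283, 1986.

[12] L. D. Brown, "A heuristic method for determining admissibility of estimators—with applications," *Ann. Statist.*, vol. 7, 1979.

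[13] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. Amer. Math. Soc., 2002, ch. 2.

[14] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951.

[15] K. P. Choi, "On the medians of gamma distributions and an equation of Ramanujan," *Proc. Amer. Math. Soc.*, vol. 121, pp. 245–251, 1994.

[16] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[18] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
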